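# RELAXATIONS OF 0-1 QUADRATIC PROGRAMMING WITH FEW POSITIVE EIGENVALUES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Poljak and Wolkowicz showed that an optimal diagonal shift gives the same bound $B$ for a $\pm1$ quadratic program whether one relaxes to a concave problem on the box, to the sphere, or to a maximum eigenvalue. We ask what is gained when the shifted matrix may keep $k$ positive eigenvalues. The objective is normalized to be a quadratic form in $n$ variables with zero diagonal and maximum $\mu^*$. We prove an approximate duality theorem for the resulting box bound $B_1(k)$, and we show that
$$B-(k-1)\mu^*\le B_1(k)\le O(\log(2n/k))\,\mu^*,\qquad 1\le k\le n.$$
The first inequality is sharp and the second has the best possible order. The ratio $B/B_1(k)$ can approach $k$, whereas $k$ spheres or $k$ leading eigenvectors improve $B$ by a factor of at most $O(\log 2k)$. On other problems three spheres are exact, while the box needs a number of positive eigenvalues linear in $n$.

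Key words: quadratic boolean programming, diagonal shifts, inertia, duality, products of spheres, eigenvalue bounds.

AMS Subject Classification: Primary: 90C09, 90C26; Secondary: 90C20, 90C22, 15A42.

## 1 INTRODUCTION

We study upper bounds for the problem
$$(P)\qquad \mu^*:=\max\ q(x):=x^tQx,\quad x\in F:=\{-1,1\}^n, \tag{1.1}$$
where $Q\ne0$ is a real symmetric matrix with zero diagonal. Any nonconstant 0-1 or $\pm1$ quadratic objective can be put in this form: one absorbs the linear term by bordering the matrix and then drops the diagonal. All values below are therefore measured from the mean of the objective over $F$, and eigenvalues are counted after bordering.

For $v\in\Re^n$, the function
$$q_v(x):=x^t(Q-\operatorname{diag}(v))x+e^tv \tag{1.2}$$
agrees with $q$ on $F$. Poljak and Wolkowicz [21] bounded it in three ways: by its maximum over the box when it is concave, by its maximum over the sphere, and through the largest eigenvalue. They proved that the best shift gives the same number $B$ in each case. This is also the semidefinite programming bound [20]. The largest possible ratio $B/\mu^*$ has order $\log n$, see [19, 17, 7] for the upper estimate and [2] for the lower one.

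Concavity is imposed in [21] to make the box problem tractable, but less is needed. Each of the three relaxations is the first member of a family:

- maximization over the box, where $Q-\operatorname{diag}(v)$ has at most $k$ positive eigenvalues;
- maximization over a product of at most $k$ spheres;
- the eigenvalue bound with $k$ leading eigenvectors treated exactly.

For fixed $k$, and a given shift and partition, these problems can be solved or approximated in polynomial time; see [25], [4, 6] and [1], respectively. Write $B_1(k)$, $B_2(k)$, $B_3(k)$ for the best bounds in the three families. How much does a positive eigenvalue gain, and do the three bounds stay equal?

Bounds of the third kind are studied in [16, 5]. Guarantees for semidefinite hierarchies in terms of the $k$-th eigenvalue of a fixed normalized matrix are given in [3, 9]. The nonconvex reformulations of [15] use additional variables and a McCormick relaxation. We know of no earlier analysis of the best shift with a prescribed number of positive eigenvalues.

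The admissible shifts for $B_1(k)$ need not form a convex set. Our main result is that duality nevertheless holds up to an explicit factor:
$$H(k)\le B_1(k)\le \frac{k+1}{k+1-\ell}\,H(\ell),\qquad 0\le \ell\le k. \tag{1.3}$$
Here $H(\ell)$ is the value of a concave maximization problem in which the $\ell$ largest eigenvalues of a matrix $QX$ are discarded. We also prove
$$B-(k-1)\mu^*\le B_1(k)\le\bigl(1+8\ln(1+32n/k)\bigr)\mu^*,\qquad 1\le k\le n. \tag{1.4}$$
So the first positive eigenvalue gains nothing. There are problems on which each further one gains almost exactly $\mu^*$, until the gap is almost closed. The upper estimate follows from our duality argument, and its order is optimal for all $n$ and $k$. It extends the known $\log n$ ratio to the whole family.

Section 2 contains these results on the box. Sections 3 and 4 show that spheres and eigenvectors gain only a logarithmic factor, so that they may need a level exponential in $k$ to compete with $B_1(k)$. Section 3 also gives problems on which three spheres beat linearly many positive eigenvalues.

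### 1.1 Preliminaries

The vector of ones is $e$, the box is $C:=[-1,1]^n$, and $V:=\operatorname{diag}(v)$. For a matrix, $\operatorname{diag}(M)$ is the vector of its diagonal entries. We write $\preceq$ for the Loewner order and $\langle M,N\rangle:=\operatorname{trace}MN$. Eigenvalues are numbered in decreasing order, and $\operatorname{pos}(M)$ is the number of positive ones. Standard facts about eigenvalues can be found in [11].

Since $q$ is affine in each variable, $\mu^*=\max_Cq$. Since $q$ is nonconstant with mean zero on $F$, we have $\mu^*>0$. We use the formulas [20]
$$B=\min\{e^tv: Q\preceq V\}=\max\{\langle Q,X\rangle: X\succeq0,\ \operatorname{diag}(X)=e\}, \tag{1.5}$$
and write $B(Q)$, $\mu^*(Q)$ when the matrix varies.

Let $M$ be symmetric and $X\succeq0$. The eigenvalues $\lambda_j(MX)$ are those of $X^{1/2}MX^{1/2}$. If $w_j$ are corresponding orthonormal eigenvectors of the latter matrix and $x^{(j)}:=X^{1/2}w_j$, then
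$$X=\sum_jx^{(j)}(x^{(j)})^t,\qquad (x^{(i)})^tMx^{(j)}=\delta_{ij}\lambda_j(MX). \tag{1.6}$$
At most $\operatorname{pos}(M)$ of these eigenvalues are positive. If $\operatorname{diag}(X)\le e$, then every $x^{(j)}$ lies in $C$.

We need three published results.

**(F1)** [22] For a centered Gaussian vector $x$ and $\rho>0$, we have $\Pr(x\in\rho C)\ge\prod_i\Pr(|x_i|\le\rho)$. If all variances are at most 1, each factor is at least $1-\exp(-\rho^2/2)$.

**(F2)** [19] Let $M$ be symmetric, and let $A_1,\dots,A_k\succeq0$ have positive definite sum. If $X\succeq0$ and $\langle A_j,X\rangle\le1$ for all $j$, then some $x$ satisfies $x^tA_jx\le1$ for all $j$ and $x^tMx\ge\langle M,X\rangle/(2\ln(2k^2))$.

**(F3)** [2] There is an absolute constant $c_0>0$ such that, for every $n\ge2$, some problem (P) of order $n$ has $B\ge c_0(\ln n)\mu^*$.

## 2 BOUND 1 - Indefinite Quadratic Programming

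For an arbitrary shift, let
$$(RP^1_v)\qquad f_1(v):=\max_{x\in C}q_v(x). \tag{2.1}$$
The bound at level $k$ is
$$B_1(k):=\inf\{f_1(v):\operatorname{pos}(Q-V)\le k\}. \tag{2.2}$$

**Lemma 2.1**

1. *$\mu^*\le B_1(k+1)\le B_1(k)\le B_1(0)=B$, and $B_1(n-1)=\mu^*$.*
2. *The function $f_1$ is convex and finite, and*
$$\partial f_1(v)=\operatorname{conv}\{e-\operatorname{diag}(yy^t): y\in C,\ q_v(y)=f_1(v)\}.$$
3. *The infimum in (2.2) is attained at some $v\ge0$.*

**Proof:** 1. We have $q_v=q$ on $F$, and the feasible set in (2.2) grows with $k$. If $Q\preceq V$, then $f_1(v)=e^tv$, so $B_1(0)=B$. The shift $v=0$ is feasible for $k=n-1$ because $\operatorname{trace}Q=0$.

2. This is the subdifferential of a maximum of affine functions over a compact set, as in [21].

3. Let $v^+$ be the positive part of $v$. Then $\operatorname{pos}(Q-\operatorname{diag}(v^+))\le\operatorname{pos}(Q-V)$. The function $q_{v^+}$ is affine in each $x_i$ with $v_i<0$, so it has a maximizer at which all these coordinates are $\pm1$. There it equals $q_v$. Hence $f_1(v^+)\le f_1(v)$. The feasible set is closed and $f_1(v)\ge q_v(0)=e^tv$, so the infimum over $v\ge0$ is attained. □

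We first determine the most that $k$ positive eigenvalues can gain.

**Theorem 2.1** *For $1\le k\le n$,*
$$B_1(k)\ge B-(k-1)\mu^*. \tag{2.3}$$
*In particular, $B_1(1)=B$ and $B\le kB_1(k)$. Moreover, for every integer $r\ge1$ and every $\epsilon>0$, there is a problem (P) with*
$$|\mu^*-1|\le\epsilon,\qquad |B_1(k)-(r-k+1)|\le\epsilon\quad (k=1,\dots,r). \tag{2.4}$$

**Proof:** Let $v\ge0$ be optimal in (2.2), let $X$ be optimal in (1.5), and apply (1.6) with $M=Q-V$. The terms $(x^{(j)})^tMx^{(j)}$ are nonpositive for $j>k$, and each is at most $q(x^{(j)})\le\mu^*$. Therefore
$$B=e^tv+\langle M,X\rangle\le q_v(x^{(1)})+(k-1)\mu^*\le B_1(k)+(k-1)\mu^*.$$
The two consequences follow from $\mu^*\le B_1(k)\le B$.

For (2.4), fix $0<\delta<1$. Choose a finite set $\mathcal A$ of unit vectors in $\Re^r$ such that $\max_{a\in\mathcal A}a^tz\ge(1-\delta)\|z\|$ for all $z$. Define
$$h(z,s):=\|z\|^2-\frac1{\delta(1-\delta)^2}\sum_{a\in\mathcal A}(s_a-a^tz)^2 .$$
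Suppose that all $|s_a|\le1$, and put $u:=\max\{(1-\delta)\|z\|-1,0\}$. The sum over $\mathcal A$ is at least $u^2$, and
$$(1-\delta)^2\|z\|^2\le(1+u)^2\le\frac1{1-\delta}+\frac{u^2}\delta .$$
Hence $h(z,s)\le\gamma:=(1-\delta)^{-3}$.

Replace each variable $z_j$ and $s_a$ by the average of its own group of $L$ new variables. This turns $h$ into a form $x^tMx$ with $\sum_i|M_{ii}|=O(1/L)$. Take $L$ so large that this sum is at most $\delta$, and let $Q$ be $M$ with its diagonal deleted. The point $z=(1,0,\dots,0)$, $s_a=a_1$ has $h=1$. Thus
$$1-\delta\le\mu^*\le\gamma+\delta .$$
Assign the $j$-th coordinate vector of $\Re^r$ to the group of $z_j$, and the vector $a$ to the group of $s_a$. The Gram matrix $X$ has unit diagonal and $\langle M,X\rangle=r$. So $B\ge r-\delta$.

Now set $v_i:=-M_{ii}+1/L$ on the groups of $z_{k+1},\dots,z_r$, and $v_i:=-M_{ii}$ elsewhere. The mean square of a group is at least the square of its mean, so
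$$x^t(Q-V)x\le z_1^2+\dots+z_k^2 .$$
Hence $\operatorname{pos}(Q-V)\le k$. Also $Q-V\preceq M$ and $e^tv\le r-k+\delta$. Together with (2.3) this gives
$$r-\delta-(k-1)(\gamma+\delta)\le B_1(k)\le\gamma+r-k+\delta .$$
Taking $\delta$ small proves (2.4). □

The form $h$ penalizes departure from a linear function on a sphere. This idea comes from the gap constructions in [2, 12].

We now describe the dual problem. For $X\succeq0$, let
$$\sigma_k(X):=\sum_{j>k}\max\{\lambda_j(QX),0\}.$$
With $\mathcal Y:=\operatorname{conv}\{yy^t:y\in C\}$, define
$$H(k):=\max\{\langle Q,Y\rangle+\sigma_k(X):\ Y\in\mathcal Y,\ X\succeq0,\ \operatorname{diag}(Y+X)\le e\}. \tag{2.5}$$
The matrix $X$ takes the place of the multiplier $\Lambda$ in [21], where $\Lambda_{ii}=1-y_i^2$ for a maximizer $y$ of the box problem.

**Lemma 2.2**

1. *If $W\succeq0$ and $\operatorname{pos}(Q-W)\le k$, then $\sigma_k(X)\le\langle W,X\rangle$ for every $X\succeq0$.*
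2. *The function $\sigma_k$ is concave on the positive semidefinite cone.*

**Proof:** 1. For $1\le j\le n-k$, Weyl's inequality gives
$$\lambda_{k+j}(QX)\le\lambda_{k+1}((Q-W)X)+\lambda_j(WX)\le\lambda_j(WX).$$
All eigenvalues of $WX$ are nonnegative, so we may take positive parts and sum.

2. If $X\succ0$, take the vectors $w_j$ used in (1.6) for $M=Q$. The matrix
$$W=X^{-1/2}\Bigl(\sum_{j>k}\max\{\lambda_j(QX),0\}\,w_jw_j^t\Bigr)X^{-1/2}$$
is admissible in part 1 and gives equality. So $\sigma_k$ is a minimum of linear functions on the open cone. Continuity extends concavity to the closure. □

**Theorem 2.2** *For all integers $0\le\ell\le k$,*
$$H(k)\le B_1(k)\le\frac{k+1}{k+1-\ell}\,H(\ell).$$

**Proof:** Let $v\ge0$ be feasible in (2.2), and let $(Y,X)$ be feasible in (2.5). By Lemma 2.2,
$$f_1(v)\ge\langle Q,Y\rangle+\sum_iv_i(1-Y_{ii})\ge\langle Q,Y\rangle+\langle V,X\rangle\ge\langle Q,Y\rangle+\sigma_k(X).$$
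This proves the first inequality.

For the second, we replace the eigenvalue count by a penalty. Fix $0<\theta<1$, $\epsilon>0$ and $h>H(\ell)$, and put
$$\tau:=\frac h{\theta(k+1-\ell)} .$$
Let $p:\Re\to[0,1]$ be the continuous function that is 0 on $(-\infty,\theta]$, 1 on $[1,\infty)$, and affine in between. Set $\phi(\lambda):=0$ for $\lambda\le\theta$, and $\phi(\lambda):=\int_\theta^\lambda p(s)\,ds/s$ otherwise. Then $\phi$ is nonnegative and continuously differentiable, and $\lambda\phi'(\lambda)=p(\lambda)$. For $v>0$ define
$$R:=V^{-1/2}QV^{-1/2},\qquad P:=p(R),\qquad \Phi(v):=\operatorname{trace}\phi(R).$$
The gradient of $\operatorname{trace}\phi(R)$ with respect to $R$ is $\phi'(R)$, see [13]. Also $\partial R/\partial v_i=-(E_iR+RE_i)/(2v_i)$, where $E_i$ is the $i$-th diagonal matrix unit. Hence $\partial\Phi/\partial v_i=-P_{ii}/v_i$.

Minimize
$$f_1(v)+\tau\Phi(v)-\epsilon\sum_i\ln v_i \tag{2.6}$$
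over $v>0$. This function is at least $\sum_i(v_i-\epsilon\ln v_i)$, so a minimizer $v$ exists. At this point, the negative gradient of the last two terms belongs to $\partial f_1(v)$. By Lemma 2.1, some convex combination $Y$ of matrices $yy^t$, with each $y$ optimal in $(RP^1_v)$, satisfies
$$v_i(1-Y_{ii})=\tau P_{ii}+\epsilon,\qquad i=1,\dots,n. \tag{2.7}$$
Each such $y$ has $q_v(y)\ge q_v(0)$, so $q(y)\ge y^tVy\ge0$. Thus $\langle Q,Y\rangle\ge0$. With $\kappa:=\operatorname{trace}P$, summing (2.7) gives
$$f_1(v)=\langle Q,Y\rangle+\sum_iv_i(1-Y_{ii})=\langle Q,Y\rangle+\tau\kappa+\epsilon n. \tag{2.8}$$

Put $X:=\tau V^{-1/2}PV^{-1/2}$. By (2.7), the pair $(Y,X)$ is feasible in (2.5). The matrix $QX$ is similar to $\tau RP$, and $\lambda p(\lambda)$ is nondecreasing. Therefore
$$\lambda_j(QX)=\tau\lambda_j(R)\,p(\lambda_j(R))\ge\theta\tau\,p(\lambda_j(R))\ge 0 .$$
Since $p\le1$, it follows that $\sigma_\ell(X)\ge\theta\tau(\kappa-\ell)$. Using $\langle Q,Y\rangle\ge0$, we obtain
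$$\langle Q,Y\rangle+\tau(\kappa-\ell)\le H(\ell)/\theta<\tau(k+1-\ell). \tag{2.9}$$

Inequality (2.9) first gives $\kappa<k+1$. By Sylvester's law of inertia, $\operatorname{pos}(Q-V)$ is the number of eigenvalues of $R$ exceeding 1. Each of them contributes 1 to $\kappa$. So $\operatorname{pos}(Q-V)\le k$, and $v$ is feasible in (2.2). Then (2.8) and (2.9) give
$$B_1(k)\le f_1(v)\le\tau(k+1)+\epsilon n .$$
Let $\epsilon\downarrow0$, $\theta\uparrow1$ and $h\downarrow H(\ell)$. □

For $k=0$ the theorem is the equality $B=H(0)$. The same argument applies to a pair of problems that involve no optimization over the box:
$$T(k):=\min\{e^tv:v\ge0,\ \operatorname{pos}(Q-V)\le k\},$$
$$G(k):=\max\{\sigma_k(X):X\succeq0,\ \operatorname{diag}(X)\le e\}.$$

**Corollary 2.1** *For $0\le\ell\le k$,*
$$G(k)\le T(k)\le\frac{k+1}{k+1-\ell}\,G(\ell), \tag{2.10}$$
$$\max\{\mu^*,T(k)\}\le B_1(k)\le\mu^*+T(k). \tag{2.11}$$

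**Proof:** Once shifts are restricted to $v\ge0$, the proof of Theorem 2.2 uses only that $C$ is compact and contains 0. Replacing $C$ by $\{0\}$ gives (2.10). For $v\ge0$ we have $e^tv\le f_1(v)\le\mu^*+e^tv$, and (2.11) follows from Lemma 2.1. □

The penalty $\Phi$ is convex. Indeed, it is the average over $s\in[\theta,1]$ of $\sum_{\lambda_j(R)>s}\ln(\lambda_j(R)/s)$. By interlacing, this sum is the maximum of 0 and of the convex functions
$$v\mapsto\ln\det(U^tQU)-\ln\det(sU^tVU),$$
where $U$ runs over all matrices with $U^tQU\succ0$. So the shifts behind (2.10) minimize a differentiable convex function, whose value and gradient require one eigendecomposition.

Choosing weights through a determinant extremum is in the spirit of [14]. A factor of the same form as in (2.10) occurs in column subset selection [10].

**Example 2.1** *Exact duality can fail at $k=1$.* For $Q=I-ee^t$ of order 3, we have $\mu^*=2$ and $B_1(1)=B=H(0)=3$. Since $\operatorname{pos}(Q)=2$, we have $\sigma_1\le\sigma_0/2$. Hence $H(1)\le(\mu^*+H(0))/2=5/2$.

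**Example 2.2** *The factor in (2.10) is best possible up to a factor of 2.* Let $r=k+1$. Let $U$ be the $n\times r$ matrix whose rows are the vectors $a^t/n$, with each $a\in\{-1,1\}^r$ used equally often. Put $Q:=UU^t-(r/n^2)I$. The matrix $UU^t$ has rank $r$, and $Q\preceq UU^t\preceq I/n$. So $G(\ell)\le(r-\ell)/r$.

Let $v$ be feasible for $T(k)$, and put $D:=V+(r/n^2)I$. As $\operatorname{pos}(UU^t-D)<r$, some unit vector $w$ has $w^tU^tD^{-1}Uw\le1$. The Cauchy-Schwarz inequality and Khinchin's inequality [24] give
$$\operatorname{trace}D\ge\|Uw\|_1^2=(\mathbb E|a^tw|)^2\ge1/2 .$$
Thus $T(k)\ge1/2-r/n$, and $n$ can be arbitrarily large.

Duality now gives the worst case ratio at every level.

**Theorem 2.3** *For $1\le k\le n$ and $0<\eta<1$,*
$$B_1(k)-\mu^*\le T(k)\le\frac2{(1-\eta)^2}\ln\Bigl(1+\frac{4n}{\eta^3k}\Bigr)\,\mu^*. \tag{2.12}$$
*The supremum of $B_1(k)/\mu^*$ over problems of order $n\ge2$ lies between two positive absolute constants times $\ln(2n/k)$.*

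**Proof:** Put $\ell:=\lfloor\eta(k+1)\rfloor\le k$. Then $\ell+1>\eta k$, and (2.10) gives $T(k)\le G(\ell)/(1-\eta)$. Set
$$a:=\frac{\eta^2(\ell+1)}{4n},\qquad \rho^2:=2\ln(1+1/a).$$
For (2.12) it suffices to show that $(1-\eta)\sigma_\ell(X)\le\rho^2\mu^*$ whenever $X\succeq0$ and $\operatorname{diag}(X)\le e$.

Apply (1.6) with $M=Q$, and write $\lambda_j=\lambda_j(QX)$. We may assume $\sigma_\ell(X)>0$, so that $\lambda:=\lambda_{\ell+1}>0$. For the indices with $\lambda_j>0$, let $p_j:=\min\{1,\lambda_j/\lambda\}$, and let $g_j$ be independent standard Gaussian variables. Define
$$x:=\sum_j\sqrt{\lambda p_j/\lambda_j}\;g_jx^{(j)},\qquad Z:=\sum_jp_jg_j^2,\qquad \kappa:=\sum_jp_j .$$
Then $q(x)=\lambda Z$, $\kappa\ge\ell+1$ and $\lambda\kappa\ge\sigma_\ell(X)$. The covariance of $x$ is at most $X$ in the Loewner order. By (F1),
$$\Pr(x\in\rho C)\ge(1+a)^{-n}>\exp(-\eta^2(\ell+1)/4).$$
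For $s>0$, we have $\mathbb E\exp(-sZ)=\prod_j(1+2sp_j)^{-1/2}\le\exp(-s\kappa+s^2\kappa)$. Markov's inequality with $s=\eta/2$ yields
$$\Pr(Z\le(1-\eta)\kappa)\le\exp(-\eta^2\kappa/4)\le\exp(-\eta^2(\ell+1)/4).$$
So some outcome has both $x\in\rho C$ and $Z>(1-\eta)\kappa$. For this outcome $\rho^2\mu^*\ge q(x)\ge(1-\eta)\sigma_\ell(X)$, which proves (2.12).

For the lower estimate, let $b:=\lfloor n/k\rfloor$. The ratio is always at least 1, so assume $b\ge2$. Take $Q_0$ of order $b$ from (F3), and let $Q$ be the direct sum of $k$ copies of $Q_0$, padded with zeros. Both $\operatorname{pos}(Q-V)$ and $f_1(v)$ add over the blocks, and every block contributes a nonnegative amount to $f_1(v)$. If $v$ is feasible, at least $k/2$ copies have at most one positive eigenvalue. By Theorem 2.1, each of these contributes at least $B(Q_0)$. Hence
$$B_1(k)\ge\frac k2B(Q_0)\ge\frac{c_0}2(\ln b)\,\mu^*(Q).\qquad\square$$

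The choice $\eta=1/2$ gives (1.4). When $n/k\to\infty$, the choice $\eta=1/\ln(n/k)$ gives $B_1(k)\le(2+o(1))\ln(n/k)\,\mu^*$. The use of (F1) to find a large vector in an intersection of slabs goes back to Gluskin [8].

## 3 BOUND 2 - Optimization Over Several Spheres

For a partition $\pi$ of $\{1,\dots,n\}$ into nonempty blocks, let
$$S_\pi:=\Bigl\{x:\sum_{i\in J}x_i^2=|J|\ \text{ for all }J\in\pi\Bigr\}.$$
The relaxed problem and the bound are
$$(RP^2_{u,\pi})\qquad f_2(u,\pi):=\max_{x\in S_\pi}q_u(x), \tag{3.1}$$
$$B_2(k):=\inf\{f_2(u,\pi):u\in\Re^n,\ |\pi|\le k\}. \tag{3.2}$$

**Lemma 3.1**

1. *$\mu^*\le B_2(k)\le B_2(1)=B$ for $k\ge1$, and $B_2(n)=\mu^*$.*
2. *$B_2(2)=B$.*

**Proof:** 1. We have $F\subseteq S_\pi$, with equality for the partition into singletons. The equality $B_2(1)=B$ is from [21].

2. We use the standard rank one decomposition, see [23]. Let $\pi=\{J,J'\}$, and let $D$ be diagonal with entries $1/|J|$ on $J$ and $-1/|J'|$ on $J'$. For $X$ optimal in (1.5), the matrix $X^{1/2}DX^{1/2}$ has trace zero. It therefore has zero diagonal in some orthonormal basis $w_j$. Then $X^{1/2}w_j=c_jy^{(j)}$ with $y^{(j)}\in S_\pi$ and $\sum_jc_j^2=1$. So $B=\sum_jc_j^2q_u(y^{(j)})\le f_2(u,\pi)$ for every $u$. □

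**Theorem 3.1** *For $k\ge1$,*
$$B\le2\ln(2k^2)\,B_2(k).$$
*For every $k\ge2$, some problem has $B\ge c_0(\ln k)B_2(k)$.*

**Proof:** Fix $u$ and $\pi$. Subtracting from $u$ its average on each block does not change $q_u$ on $S_\pi$. So assume that $u$ sums to zero on each block. Then $q_u(x)=x^tMx$ with $M=Q-\operatorname{diag}(u)$, and $\langle M,X\rangle=B$ for $X$ optimal in (1.5). By (F2), there is an $x$ with
$$\sum_{i\in J}x_i^2\le|J|\quad(J\in\pi),\qquad x^tMx\ge\frac B{2\ln(2k^2)} .$$
Each block contains an index $i$ with $M_{ii}\ge0$, and the form is convex in that coordinate. We can therefore move $x_i$ until the block lies on its sphere, without decreasing the form. Doing this for every block gives a point of $S_\pi$ and proves the inequality.

For the second statement, use (F3) with $n=k$, where $B_2(k)=\mu^*$. □

Thus spheres cannot achieve the large gains of Theorem 2.1. Nevertheless, the box does not dominate them.

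**Theorem 3.2** *For every $m\ge1$ there is a problem of order $n=2m+1$ such that $B_2(3)=\mu^*$, while*
$$B_1(k)\ge1.024\,\mu^*\qquad\text{whenever } k+1\le m/17 .$$

**Proof:** Write $x=(x_0,y,z)$ with $y,z\in\Re^m$, and put $s:=e^ty/m$ and $w:=e^tz/m$. The form
$$q(x):=\frac2my^tz-2sw-3(x_0-s)(x_0+w)-\frac13(x_0+s)(x_0-w)+\frac{10}3x_0^2$$
has zero diagonal. Take the three blocks $x_0$, $y$, $z$ and the shift $u=0$. On $S_\pi$ we have $|s|,|w|\le1$, and by symmetry we may assume $x_0=1$. The Cauchy-Schwarz and arithmetic-geometric mean inequalities give
$$\frac2my^tz-2sw\le2\sqrt{(1-s^2)(1-w^2)}\le3(1-s)(1+w)+\frac13(1+s)(1-w).$$
So $q\le10/3$ on $S_\pi$, with equality at $x=e$. Hence $B_2(3)=\mu^*=10/3$.

Now let $v\ge0$ satisfy $\operatorname{pos}(Q-V)\le k$. Denote the shifts of $y_i$ and $z_i$ by $a_i$ and $b_i$. When $x_0=s=0$, the form of $Q-V$ equals
$$\sum_{i=1}^m\Bigl(\frac2my_iz_i-a_iy_i^2-b_iz_i^2\Bigr).$$
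As a form on $\Re^{2m}$, this sum therefore has at most $k+1$ positive eigenvalues. At least $m-k-1$ of its terms are negative semidefinite, and each of these has $a_i+b_i\ge2/m$.

At both of the points $(1,\frac45e,0)$ and $(1,0,-\frac45e)$, the value of $q$ is $\frac{10}3-\frac65$. Averaging $q_v$ over them gives
$$f_1(v)\ge\frac{10}3-\frac65+\frac{17}{25}\sum_i(a_i+b_i)\ge\frac{10}3+\frac4{25}-\frac{34(k+1)}{25m}.$$
For $k+1\le m/17$, this is at least $\frac{10}3+\frac2{25}=1.024\,\mu^*$. □

The equations defining $S_\pi$ aggregate the constraints $x_i^2=1$. Relaxations by several aggregated constraints are studied for general nonlinear programs in [18].

## 4 BOUND 3 - Leading Eigenvectors

Let $0\le k<n$. Let $Q-\operatorname{diag}(u)$ have eigenvalues $\lambda_j$ and orthonormal eigenvectors $w_j$, and put
$$W:=\sum_{j\le k}(\lambda_j-\lambda_{k+1})w_jw_j^t .$$
The third relaxed problem and its bound are
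$$(RP^3_{u,k})\qquad f_3(u,k):=e^tu+n\lambda_{k+1}+\max_{x\in F}x^tWx, \tag{4.1}$$
$$B_3(k):=\inf_uf_3(u,k). \tag{4.2}$$
With $v:=u+\lambda_{k+1}e$, we have
$$Q-V\preceq W,\qquad W\succeq0,\qquad\operatorname{rank}W\le k,\qquad f_3(u,k)=e^tv+\max_{x\in F}x^tWx. \tag{4.3}$$

**Lemma 4.1**

1. *$B_1(k)\le B_3(k)\le B_3(0)=B$.*
2. *$B_3(1)=B$ and $B_3(n-1)=\mu^*$.*

**Proof:** 1. By (4.3), $v$ is feasible in (2.2). The convex form $x^tWx$ attains its maximum over $C$ at a vertex, so $f_1(v)\le f_3(u,k)$. On $F$ we have $x^tWx\le n(\lambda_1-\lambda_{k+1})$, so $f_3(u,k)\le f_3(u,0)$. The equality $B_3(0)=B$ is from [21].

2. The first equality follows from part 1 and Theorem 2.1. For $k=n-1$ we have $W=Q-V$, so $f_3(u,k)=\mu^*$. □

**Theorem 4.1** *For $1\le k<n$,*
$$B\le4\ln(6k)\,B_3(k).$$
*For every $k\ge1$, some problem has $B\ge c_0\ln(k+1)\,B_3(k)$.*

**Proof:** Let $A$ be $W$ with its diagonal deleted, and put $\omega:=\operatorname{trace}(W+V-Q)\ge0$. By (4.3) and (1.5),
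$$f_3(u,k)=\omega+\mu^*(A),\qquad B(Q)\le\omega+B(A).$$
It is therefore enough to prove $B(A)\le4\ln(6k)\,\mu^*(A)$.

Since $A\preceq W$, we have $\operatorname{pos}(A)\le k$. Given $\epsilon>0$, choose a diagonal $D\succ0$ with $A\preceq D$ and $\operatorname{trace}D\le B(A)+\epsilon$. The matrix $D^{-1/2}AD^{-1/2}$ has trace zero and at most $k$ positive eigenvalues, each at most 1. So its smallest eigenvalue is at least $-k$, that is,
$$A\succeq-kD. \tag{4.4}$$

We now use Gaussian truncation, as in [17, 7]. Let $g$ be a centered Gaussian vector whose covariance $X$ is optimal in (1.5) for $A$. Put $\rho^2:=2\ln(6k)$, and let $z_i$ be the point of $[-\rho,\rho]$ nearest to $g_i$. Write $z=\alpha g+r$, where
$$\alpha:=\mathbb E\,g_iz_i=\Pr(|g_i|\le\rho)\ge1-\frac1{6k}.$$
Each $r_i$ is a function of $g_i$ that is uncorrelated with $g_i$. Since $\mathbb E(g_j\mid g_i)=X_{ij}g_i$, it is uncorrelated with every $g_j$. Moreover,
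$$\mathbb E\,r_i^2\le\mathbb E(z_i-g_i)^2=\sqrt{\frac2\pi}\int_0^\infty s^2\exp\Bigl(-\frac{(\rho+s)^2}2\Bigr)ds\le\exp\Bigl(-\frac{\rho^2}2\Bigr)=\frac1{6k}.$$
Using $z\in\rho C$ and (4.4), we obtain
$$\rho^2\mu^*(A)\ge\mathbb E\,z^tAz=\alpha^2B(A)+\mathbb E\,r^tAr\ge\frac23B(A)-\frac16(B(A)+\epsilon).$$
Letting $\epsilon\downarrow0$ proves the inequality.

For the second statement, use (F3) with $n=k+1$, where $B_3(k)=\mu^*$. □

The proof of the inequality uses only (4.3). It therefore covers every bound that majorizes a shifted objective by a convex quadratic form of rank at most $k$.

We can now compare the three families.

**Corollary 4.1** *Let $k\ge2$. With suprema taken over all problems (P) for which the bounds are defined,*
$$\sup\frac B{B_1(k)}=k,\qquad\sup\frac B{B_2(k)}=\Theta(\log k),\qquad\sup\frac B{B_3(k)}=\Theta(\log k).$$
*There is a problem on which either of the inequalities $B_2(m)\le2B_1(k)$ and $B_3(m)\le2B_1(k)$ forces $m\ge\frac16\exp(k/16)$.*

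**Proof:** The suprema come from Theorems 2.1, 3.1 and 4.1. Choose a problem with $B\ge\frac k2B_1(k)$. Since $2\ln(2m^2)\le4\ln(6m)$, either inequality implies $k/2\le8\ln(6m)$. □

## 5 CONCLUSION

The equality of the three bounds in [21] persists with one positive eigenvalue, two spheres, or one leading eigenvector. At higher levels no two of the families coincide. The box bound is always at least as strong as the eigenvector bound, and it is incomparable with the bound from spheres. Although its parameter problem is nonconvex, it has a concave dual up to the factor in Theorem 2.2. Its worst case ratio has order $\log(2n/k)$.

Several questions remain open. We have not given a polynomial time method for finding the optimal shift in (2.2), even for $k=2$. We have not determined the leading constant in Theorem 2.3, beyond showing that it is at most 2 as $n/k\to\infty$. We also do not know whether $B_2(k)$ or $B_3(k)$ has a guarantee of order $\log(2n/k)$.

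## References

[1] K. ALLEMAND, K. FUKUDA, T.M. LIEBLING, and E. STEINER. A polynomial case of unconstrained zero-one quadratic optimization. *Mathematical Programming*, 91:49–52, 2001.

[2] N. ALON, K. MAKARYCHEV, Y. MAKARYCHEV, and A. NAOR. Quadratic forms on graphs. *Inventiones Mathematicae*, 163:499–522, 2006.

[3] B. BARAK, P. RAGHAVENDRA, and D. STEURER. Rounding semidefinite programming hierarchies via global correlation. In *Proceedings of FOCS*, pages 472–481, 2011.

[4] A.I. BARVINOK. Feasibility testing for systems of real quadratic equations. *Discrete and Computational Geometry*, 10:1–13, 1993.

[5] W. BEN-AMEUR and J. NETO. Spectral bounds for unconstrained (−1,1)-quadratic optimization problems. *European Journal of Operational Research*, 207:15–24, 2010.

[6] D. BIENSTOCK. A note on polynomial solvability of the CDT problem. *SIAM J. Optimization*, 26:488–498, 2016.

[7] M. CHARIKAR and A. WIRTH. Maximizing quadratic programs: extending Grothendieck's inequality. In *Proceedings of FOCS*, pages 54–60, 2004.

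[8] E.D. GLUSKIN. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Math. USSR Sbornik*, 64:85–96, 1989.

[9] V. GURUSWAMI and A.K. SINOP. Lasserre hierarchy, higher eigenvalues, and approximation schemes for graph partitioning and quadratic integer programming with PSD objectives. In *Proceedings of FOCS*, pages 482–491, 2011.

[10] V. GURUSWAMI and A.K. SINOP. Optimal column-based low-rank matrix reconstruction. In *Proceedings of SODA*, pages 1207–1214, 2012.

[11] R. HORN and C. JOHNSON. *Matrix Analysis*. Cambridge University Press, 1985.

[12] S. KHOT and R. O'DONNELL. SDP gaps and UGC-hardness for Max-Cut-Gain. *Theory of Computing*, 5:83–117, 2009.

[13] A.S. LEWIS. Derivatives of spectral functions. *Mathematics of Operations Research*, 21:576–588, 1996.

[14] D.R. LEWIS. Finite dimensional subspaces of $L_p$. *Studia Mathematica*, 63:207–212, 1978.

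[15] C. LU, Y. FEI, J. ZHOU, Z. DENG, and G. QU. New reformulations for 0-1 quadratic programming problem using quadratic nonconvex reformulation techniques and valid inequalities. arXiv:2602.19051, 2026.

[16] U. MALIK, I.M. JAIMOUKHA, G.D. HALIKIAS, and S.K. GUNGAH. On the gap between the quadratic integer programming problem and its semidefinite relaxation. *Mathematical Programming*, 107:505–515, 2006.

[17] A. MEGRETSKI. Relaxations of quadratic programs in operator theory and system analysis. In *Systems, Approximation, Singular Integral Operators, and Related Topics*, pages 365–392. Birkhäuser, 2001.

[18] B. MÜLLER, G. MUÑOZ, M. GASSE, A. GLEIXNER, A. LODI, and F. SERRANO. On generalized surrogate duality in mixed-integer nonlinear programming. *Mathematical Programming*, 192:89–118, 2022.

[19] A. NEMIROVSKI, C. ROOS, and T. TERLAKY. On maximization of quadratic form over intersection of ellipsoids with common center. *Mathematical Programming*, 86:463–473, 1999.

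[20] S. POLJAK, F. RENDL, and H. WOLKOWICZ. A recipe for semidefinite relaxation for (0,1)-quadratic programming. *Journal of Global Optimization*, 7:51–73, 1995.

[21] S. POLJAK and H. WOLKOWICZ. Convex relaxations of 0-1 quadratic programming. Report CORR 93-05, University of Waterloo, 1993. Published in *Mathematics of Operations Research*, 20:550–561, 1995.

[22] Z. ŠIDÁK. Rectangular confidence regions for the means of multivariate normal distributions. *J. American Statistical Association*, 62:626–633, 1967.

[23] J.F. STURM and S. ZHANG. On cones of nonnegative quadratic functions. *Mathematics of Operations Research*, 28:246–267, 2003.

[24] S.J. SZAREK. On the best constants in the Khinchin inequality. *Studia Mathematica*, 58:197–208, 1976.

[25] S.A. VAVASIS. Approximation algorithms for indefinite quadratic programming. *Mathematical Programming*, 57:279–311, 1992.
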